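# Blind Pilot Decontamination Without a Power Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind subspace projection is analyzed for a homogeneous massive MIMO network whose users extend to the cell boundaries, so that no power margin separates signal from interference. The model has i.i.d. Rayleigh fading, Gaussian data, and a bounded range of path losses with regular densities. Performance is measured by the fraction of in-cell channel energy that the estimated signal subspace misses. The system size tends to infinity first, and then the load $\varepsilon=T/R+T/C$ tends to zero, for $T$ users per cell, $R$ antennas and coherence time $C$.

Let $f$ be the density of users at the handoff boundary. With equal received powers in the cell, the least loss of any blind subspace estimator is asymptotically $2f\sqrt\varepsilon$, and the dominant singular vectors are exactly optimal at finite size. Among power control rules that keep in-cell users stronger than interferers, the least loss is asymptotically $4f^2\varepsilon\ln(1/\varepsilon)$. An uncoordinated rule that interleaves the two kinds of users achieves $O(\varepsilon)$ within any fixed positive dynamic range. No rule of bounded range improves this order.

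## I. Introduction

In [1], Müller, Cottatellucci and Vehkaperä attacked pilot contamination [2] by projecting the received block onto its $T$ dominant left singular vectors. Power control gives all in-cell users the same received power, and handoff to the strongest base station makes all interferers weaker. If the power margin is large enough, the eigenvalues of signal and interference form separate bulks.

Handoff guarantees the order of the powers, but it does not guarantee a margin. A user near a cell boundary reaches two base stations with almost equal power. The authors of [1] recognize this and suggest coordinated re-use patterns or additional antennas at the terminals. This leaves two questions. How much do the boundary users cost? Can a better estimator, or better power control, remove that cost without coordination?

Later work has refined the conditions for bulk separation [3]. Spatial correlation has been used to relax the requirement on the powers [4] or to avoid it [5], but this does not help under i.i.d. fading. Blind and semi-blind maximum a-posteriori estimators were derived in [6]. Bayes-optimal joint channel and data estimation was studied in [7], and Cramér–Rao bounds for semi-blind estimation in [8]. To our knowledge, none of these works finds the least error of blind subspace estimation when the margin vanishes, or optimizes it over power control.

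We answer both questions for the Gaussian model of Section II, in the large-system limit at small load.

| Power control | Least loss of any blind rank-$T$ projection | Attained by |
|---|---|---|
| Equal received powers, as in [1] | $(2f+o(1))\sqrt\varepsilon$ | projection of [1] |
| Any rule keeping in-cell users strongest | $(4f^2+o(1))\,\varepsilon\ln(1/\varepsilon)$ | midpoint rule, projection of [1] |
| Any rule within a fixed dynamic range | $\Theta(\varepsilon)$ | comb rule, band projection |

Even the projection onto the true signal subspace admits interference of order $\varepsilon$. In this sense, the power control of [1] gives up half of the array gain in decibels, and no blind projection recovers it. The full order is recovered by power control alone, but only if some interferers are allowed to be stronger than some in-cell users.

Several ingredients have precedents. Power control based on the path loss difference to the strongest neighbor is known in interference management [9]. Our eigenvector calculation follows the resolvent approach of [10], [11] and the subordination viewpoint of [12]. An integral of the form (5) below appears in [11] for an additive model with separated spectral sets. Our converse is related to the equivariant information inequalities of [13]. The finite-size optimality proof uses the eigenvector moment flow of [14], and a related ordering of sample eigenvectors for a two-level covariance matrix appears in [15].

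Section II sets up the model, and Section III describes the power control rules and the receiver. Section IV states the theorems, Section V evaluates their leading terms, and Section VI concludes. All proofs are in the appendices.

## II. System Model

A base station with $R$ antennas receives $K=(L+1)T\le\min\{R,C\}$ users during $C$ symbol intervals, where $L\ge1$. Users $1,\dots,T$ belong to its cell. Dividing the model of [1] by $\sqrt{PRC}$ gives
$$
Y=\sum_{k=1}^K\sqrt{p_k}\,h_kx_k^\dagger+Z. \tag{1}
$$
The entries of $h_k\in\mathbb C^R$, $x_k\in\mathbb C^C$ and $Z$ are independent circular Gaussians with variances $1/R$, $1/C$ and $W/(PRC)$, respectively. The reference power $P$ and the noise power $W>0$ are fixed. User $k$ is received with power $Pp_k$, and we call $\xi_k=\ln p_k$ its *level*.

Each user reaches $L+1$ base stations and is served by the strongest one. Its *gaps* $0=\gamma_0\le\gamma_1\le\dots\le\gamma_L\le\Gamma$ are the natural logarithms of the ratios of its strongest path gain to its ordered path gains. We assume the following.

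- **(A1)** The gap $\gamma_1$ has a bounded density $f_1$ with $f_1(g)=f+O(g)$ as $g\downarrow0$, where $f>0$.
- **(A2)** For $2\le l\le L$, the pair $(\gamma_1,\gamma_l)$ has a bounded joint density.

The network is homogeneous. For each $l=0,\dots,L$, there is a group of $T$ users whose $(l+1)$-th strongest base station is the one of interest. The gap vectors of all users are i.i.d. and independent of fading, data and noise.

A *rule* is a measurable function $a(\gamma)\in[0,\Delta]$ that sets the level of a user at its serving base station. All cells use the same rule, so no coordination is involved. A user in group $l$ then has level $a(\gamma)-\gamma_l$ in (1). Signal and interference are described by the measures
$$
\mu_{\rm S}=\operatorname{law}(a(\gamma)),\qquad 
\mu_{\rm I}=\sum_{l=1}^L\operatorname{law}(a(\gamma)-\gamma_l).
$$
The *constant rule* $a=0$ is the power control of [1]. A rule is *ordered* if $0\le a(\gamma)\le\gamma_1$, and for such rules we take $\Delta=\Gamma$. Up to the choice of $P$, these are the rules under which no interferer is stronger than an in-cell user.

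A *blind projection* is an orthogonal projector $Q$ on $\mathbb C^R$ that is a measurable function of $Y$ and of all gaps and powers. Its *loss* and its *leakage* are
$$
\ell=\frac1T\sum_{i\le T}\mathsf E\|(I-Q)h_i\|^2,\qquad
\bar\ell=\frac1T\sum_{k>T}\mathsf E\|Qh_k\|^2. \tag{2}
$$
The *SVD projection* of [1] projects onto the $T$ dominant left singular vectors of $Y$.

We let $T\to\infty$ with fixed
$$
\alpha=T/R,\qquad\beta=T/C,\qquad\varepsilon=\alpha+\beta,
$$
and afterwards let $\varepsilon\to0$ with $\kappa=C/R$ fixed. The least loss under rule $a$ is
$$
\ell^*(a,\varepsilon)=\liminf_{T\to\infty}\ \inf_{\operatorname{rank}Q=T}\ell. \tag{3}
$$
Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $L$, $\kappa$, $\Delta$ and the law of the gaps. We assume that $\varepsilon$ is smaller than a constant of this kind. The symbol $o(1)$ refers to $\varepsilon\to0$, and $o_T(1)$ refers to $T\to\infty$.

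## III. Proposed Algorithm

### A. General Idea

First-order perturbation suggests that two users whose levels differ by a small $d$ exchange about $\varepsilon/(Td^2)$ of their energy in the singular vectors. Under the constant rule, an interferer with gap $d$ lies at distance $d$ from all $T$ in-cell users. It mixes with them substantially when $d\lesssim\sqrt\varepsilon$.

Power control cannot enlarge the gap of a boundary user. It can, however, move that user to a level that few other users occupy. Both rules below do this. The heuristic only motivates the rules and is not used in the proofs.

### B. Detailed Algorithm

The *midpoint rule* is $a(\gamma)=\gamma_1/2$. Each user inverts the geometric mean of its two strongest path gains. This rule is ordered.

The *comb rule* places in-cell users on the levels $\Delta,\Delta/2,\Delta/3,\dots$, for any $\Delta>0$. Let $n=\lfloor\sqrt{\Delta/(2\gamma_1)}\rfloor$. Call a user *regular* if $n\ge2$ and $\gamma_2\ge2\Delta/n$, where the second condition is omitted for $L=1$. Set
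$$
a(\gamma)=\begin{cases}\Delta/n&\text{for a regular user},\\[2pt]
\Delta/\lceil2\Delta/\gamma_1\rceil&\text{otherwise}.\end{cases} \tag{4}
$$
A regular user picks a level where the spacing of the comb is about twice its gap. At its second base station, it then arrives between two in-cell levels. A user needs at most its three strongest long-term path gains to apply (4).

### C. Identifying Signals of Interest

Under the comb rule, the signal no longer corresponds to the largest eigenvalues $\lambda_m$ of $YY^\dagger$. Let $\mathcal B\subset\mathbb R$ be a finite union of intervals that is bounded below. The *band projection* keeps the eigenvectors with $\ln\lambda_m\in\mathcal B$, and then adds or removes arbitrary eigenvectors until it has $T$ of them.

A suitable set $\mathcal B$ is constructed in Appendix B. It depends only on the rule, the loads and the law of the gaps. As in [1], the receiver computes one singular value decomposition per block.

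## IV. Performance Analysis

### A. Equal Received Powers

The first result involves no limit.

**Theorem 1.** *In model (1), let $p_1=\dots=p_T=1$ and $0<p_k\le1$ for $k>T$. The SVD projection minimizes $\ell$ among all blind projections of rank $T$.*

Thus, no refined covariance estimate yields a subspace with smaller mean loss in this model. The next theorem evaluates that loss.

**Theorem 2.** *Assume (A1) and (A2), and use the constant rule. Then*
$$
\ell^*(0,\varepsilon)=(2f+o(1))\sqrt\varepsilon .
$$
*The large-system loss and leakage of the SVD projection both have this asymptotic form. Moreover, blind projections of arbitrary ranks satisfy $\liminf_{T\to\infty}(\ell+\bar\ell)\gtrsim\sqrt\varepsilon$.*

The last statement shows that keeping more than $T$ eigenvectors, as suggested in [1], cannot improve the order of the total error.

### B. Ordered Power Control

**Theorem 3.** *Under (A1) and (A2),*
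$$
\inf_{a\ \mathrm{ordered}}\ell^*(a,\varepsilon)=(4f^2+o(1))\,\varepsilon\ln\frac1\varepsilon .
$$
*The midpoint rule with the SVD projection attains this loss, and its large-system leakage has the same asymptotic form.*

The infimum includes rules that are tuned to the load.

### C. General Power Control

Define the *interaction* of a rule by
$$
\mathcal E(a)=\iint\frac{d\mu_{\rm S}(\xi)\,d\mu_{\rm I}(\xi')}{(\xi-\xi')^2}\in(0,\infty]. \tag{5}
$$

**Theorem 4.** *Assume (A1) and (A2), and fix $\Delta>0$.*

1. *Uniformly over all rules with values in $[0,\Delta]$, we have $\ell^*(a,\varepsilon)\gtrsim\varepsilon$.*
2. *A fixed rule satisfies $\limsup_{\varepsilon\to0}\ell^*(a,\varepsilon)/\varepsilon<\infty$ if and only if $\mathcal E(a)<\infty$. In that case, some band projection has large-system loss and leakage $O(\varepsilon\,\mathcal E(a))$.*
3. *The comb rule has finite interaction.*

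A positive power margin makes (5) finite, but the comb rule shows that no margin is needed.

## V. Numerical Results

The table lists the leading terms of Theorems 2 and 3 for $f=1/2$.

| $\varepsilon$ | Constant rule | Midpoint rule |
|---|---|---|
| $10^{-2}$ | $-10.0$ dB | $-13.4$ dB |
| $10^{-3}$ | $-15.0$ dB | $-21.6$ dB |
| $10^{-4}$ | $-20.0$ dB | $-30.4$ dB |

These values are not simulations, and lower-order terms may matter at these loads. The constant of the comb rule depends on $\Delta$ and has not been optimized. We make no claim about the load at which it overtakes the midpoint rule.

## VI. Summary and Conclusions

With equal received powers, the projection of [1] is the best blind subspace estimator in our model, and boundary users limit its loss to the order $\sqrt\varepsilon$. Uncoordinated power control reduces the loss to the order $\varepsilon\ln(1/\varepsilon)$ with the same receiver. Reaching the optimal order $\varepsilon$ requires giving up the ordering of signal and interference powers.

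The lower bounds concern subspace estimation from Gaussian data without pilots. They are not capacity bounds, and they do not cover receivers that use pilots, finite alphabets or codes to find the subspace.

## Appendix A: Eigenvector Distribution

We use a standard fact [16]. If an $n\times r$ matrix has i.i.d. Gaussian entries of variance $1/n$ and $r/n\to c<1$, its extreme singular values converge to $1\pm\sqrt c$. By Gaussian concentration, the convergence holds in every $L^q$ with $q<\infty$.

The symbol $\bullet$ stands for S or I, and omitting the subscript means summing over both. We work with $\sigma=\ln\lambda$ in the interval $\Sigma=[-\Gamma-1,\Delta+1]$.

**Lemma 1.** *For each rule, there are measures $\tau_{\rm S},\tau_{\rm I}$ on $\Sigma$, with masses $1,L$ and densities $t_{\rm S},t_{\rm I}$, and a function $w(\sigma)=u+\mathrm jv$ with $0\le v\lesssim\sqrt\varepsilon$, such that the following holds. Put*
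$$
D_\xi=2(\cosh(u-\xi)-\cos v),\quad 
J_\bullet=\int\frac{d\mu_\bullet(\xi)}{D_\xi},\quad
\psi_\bullet=\int\frac{d\mu_\bullet(\xi)}{e^{w-\xi}-1}.
$$
*For almost all $\sigma\in\Sigma$,*
$$
t_\bullet=-\frac{\Im\psi_\bullet}\pi=\frac{\sin v}{\pi}J_\bullet,\qquad |\psi_\bullet|^2\lesssim J_\bullet\lesssim\frac1\varepsilon, \tag{6}
$$
$$
w=\sigma-\varepsilon\psi\,(1+O(\sqrt\varepsilon)),\qquad v=\pi\varepsilon t\,(1+O(\sqrt\varepsilon)). \tag{7}
$$
*In particular, $\varepsilon J=1+O(\sqrt\varepsilon)$ wherever $v>0$. For every $\xi$,*
$$
\int_{\{v>0\}}\frac{\sin v}{\pi D_\xi}\,d\sigma\le1. \tag{8}
$$
*If a band set satisfies $\tau(\mathcal B)=1$, put $\chi=\tau_{\rm S}(\mathcal B^c)=\tau_{\rm I}(\mathcal B)$. The loss and the leakage of its band projection converge as $T\to\infty$, and both limits are*
$$
\chi+O(\varepsilon+\sqrt{\varepsilon\chi}). \tag{9}
$$

*Proof. Step 1: the limiting equations.* Since $\|Z\|\to0$, the noise does not change the weak limits of the spectral measures below, so we set $Z=0$. The logarithms of the $K$ nonzero eigenvalues then lie in $\Sigma$ with probability tending to one. With eigenvectors $u_m$, define
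$$
\rho_T=\frac1T\sum_{m\le K}\delta_{\lambda_m},\qquad
\nu_{\bullet,T}=\frac1T\sum_{k\in\bullet}\sum_m|u_m^\dagger h_k|^2\delta_{\lambda_m},\qquad
\Psi_T(s)=\int\frac{\lambda\,d\rho_T(\lambda)}{s-\lambda}.
$$
Each $h_k$ lies in the range of $Y$, so $\nu_{\bullet,T}$ has no mass at zero.

Take $s=z^2$ negative and of large modulus, and let
$$
G=\begin{pmatrix}zI&-Y\\-Y^\dagger&zI\end{pmatrix}^{-1}.
$$
The normalized traces $m_1,m_2$ of its diagonal blocks satisfy $zm_1=1+\alpha\Psi_T$ and $zm_2=1+\beta\Psi_T$.

Let $U_k=\operatorname{diag}(h_k,x_k)$, a matrix with two columns, and let $G_k$ be the resolvent without user $k$. It is independent of $U_k$ and differs from $G$ by a bounded matrix of rank at most two. Hence $U_k^\dagger G_kU_k=\operatorname{diag}(m_1,m_2)+o_T(1)$ in $L^2$, uniformly in $k$. The resolvent identity gives, in $L^1$,
$$
U_k^\dagger GU_k=\frac1{1-p_km_1m_2}
\begin{pmatrix}m_1&\sqrt{p_k}\,m_1m_2\\ \sqrt{p_k}\,m_1m_2&m_2\end{pmatrix}+o_T(1). \tag{10}
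$$
The upper right entries on the left, weighted by $\sqrt{p_k}$, sum to $T\Psi_T$.

Write $\omega=1/(m_1m_2)$ and $\psi_\bullet(\omega)=\int p\,(\omega-p)^{-1}d\mu_\bullet$ with $p=e^\xi$. By the law of large numbers for the levels, $\Psi_T$ solves
$$
\Psi=\psi(\omega),\qquad\omega=\frac s{(1+\alpha\Psi)(1+\beta\Psi)} \tag{11}
$$
up to $o_T(1)$. For large $|s|$, this fixed-point map is a contraction on the disc $|\Psi|\le L+1$, which contains $\Psi_T$. Thus $\rho_T$ converges in probability to a measure $\rho$ whose transform $\Psi$ solves (11). The upper left entry of (10) shows that $\nu_{\bullet,T}\to\nu_\bullet$, where
$$
s\int\frac{d\nu_\bullet(\lambda)}{s-\lambda}=(1+\alpha\Psi)\big(\mu_\bullet(\mathbb R)+\psi_\bullet(\omega)\big). \tag{12}
$$

*Step 2: continuation to the real axis.* We have $1+\alpha\Psi=sg_\alpha(s)$, where $g_\alpha$ is the Cauchy transform of the probability measure $\alpha\rho+(1-\alpha(L+1))\delta_0$. Define $g_\beta$ likewise.

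If $\arg s=\varphi\in(0,\pi)$, then $1/g_\alpha$ and $1/g_\beta$ have arguments in $[\varphi,\pi)$. So $\omega=1/(sg_\alpha g_\beta)$ avoids $[0,\infty)$, and (11) and (12) extend analytically to the upper half-plane. There $\Im\Psi<0$, so (11) forces $\Im\omega>0$. Furthermore,
$$
0<\Im\frac1{g_\beta}=\Im[\omega(1+\alpha\psi(\omega))]
=\Im\omega\left(1-\alpha\int\frac{p^2\,d\mu}{|\omega-p|^2}\right).
$$
Adding the resulting inequality to its counterpart for $\beta$ yields
$$
\int\frac{p^2\,d\mu}{|\omega-p|^2}\le\frac2\varepsilon. \tag{13}
$$
By the Cauchy–Schwarz inequality, $|\psi_\bullet(\omega)|\lesssim\varepsilon^{-1/2}$. Boundary values at $s=e^\sigma$ therefore exist almost everywhere. Fatou's lemma preserves (13) at the boundary. The uniform integrability supplied by (13) allows passage to the limit inside $\psi_\bullet$.

Set $w=\sigma-\ln(1+\alpha\Psi)-\ln(1+\beta\Psi)$, so that $e^w=\omega$. Since $\arg(1+\zeta)=(1+O(|\zeta|))\Im\zeta$, we obtain (7). With $h=u-\xi$,
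$$
|e^{w-\xi}-1|^2=e^hD_\xi,\qquad 
\frac1{e^{w-\xi}-1}=\frac{\sinh h-\mathrm j\sin v}{D_\xi}-\frac12. \tag{14}
$$
Together with (13), this gives the inequalities in (6).

*Step 3: the measures $\tau_\bullet$.* For $p>0$, the function $s-p(1+\alpha\Psi)(1+\beta\Psi)$ maps the upper half-plane into itself and is asymptotic to $s$. Its reciprocal $s^{-1}(1+p/(\omega-p))$ is therefore the Cauchy transform of a probability measure $\tau_p$. Stieltjes inversion and (14) give (8).

Put $\tau_\bullet=\int\tau_p\,d\mu_\bullet$. By (11), $\tau_{\rm S}+\tau_{\rm I}=\rho$. The transforms of $\tau_\bullet$ and $\nu_\bullet$ are bounded near their supports, so these measures have densities. In the variable $\sigma$, the density of $\tau_\bullet$ is the one in (6). By (12), the density of $\nu_\bullet$ is
$$
t_\bullet(1+\alpha\Re\psi)+\alpha t\,(\mu_\bullet(\mathbb R)+\Re\psi_\bullet).
$$
Since $tJ_\bullet=t_\bullet J$, we have $t|\psi_\bullet|\lesssim\sqrt{t\,t_\bullet/\varepsilon}$. Hence, for every Borel set $\mathcal A$,
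$$
|\nu_\bullet(\mathcal A)-\tau_\bullet(\mathcal A)|\lesssim\varepsilon+\sqrt{\varepsilon\tau_\bullet(\mathcal A)}.
$$

The set $\mathcal B$ selects $T(1+o_T(1))$ eigenvectors. Each eigenvector contributes at most $\|H\|^2/T$ to the sums in (2), where $H=[h_1,\dots,h_K]$. So the rank correction is negligible. By uniform integrability, the loss and the leakage tend to $\nu_{\rm S}(\mathcal B^c)$ and $\nu_{\rm I}(\mathcal B)$, which proves (9). ∎

Any band set $\mathcal A$ can be enlarged or shrunk to a band set $\mathcal B$ with $\tau(\mathcal B)=1$. By inclusion,
$$
\chi\ \text{ lies between }\ \tau_{\rm S}(\mathcal A^c)\ \text{ and }\ \tau_{\rm I}(\mathcal A). \tag{15}
$$
If $\mathcal A$ is an upper half-line, we can choose $\mathcal B$ to be one as well. Then (9) describes the SVD projection.

## Appendix B: Small Loads

For bounded $h=u-\xi$ and small $v$, the quantity $D_\xi$ is comparable to $h^2+v^2$. It is at least $h^2$ and at least $(1-v^2)(h^2+v^2)$, and it is asymptotic to $h^2+v^2$ as $h,v\to0$. For $v>0$, the kernel $\sin v/(\pi D_\xi)$ has integral $1-v/\pi$ over $\xi\in\mathbb R$.

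Suppose that $\mu_\bullet$ has a bounded density. By the Cauchy–Schwarz inequality, the range $|h|\le\varepsilon$ contributes $O(\sqrt{\varepsilon J})=O(1)$ to $\psi_\bullet$. Therefore
$$
t_\bullet\lesssim1,\qquad|\psi_\bullet|\lesssim\ln(1/\varepsilon). \tag{16}
$$
Both densities vanish where $v=0$, so upper bounds need only be checked where $v>0$.

### A. The Constant Rule

Here $\mu_{\rm S}=\delta_0$. By (A2) and $\gamma_1\le\gamma_l$, the density of $\gamma_l$ at $g$ is $O(g)$ for $l\ge2$. Thus $\mu_{\rm I}$ has a bounded density on the negative axis that tends to $f$ at zero.

Write $\sigma=\sqrt\varepsilon\,y$ and $w=\sqrt\varepsilon\,\zeta$. By (6), $|\zeta|\gtrsim1$. Since $\psi_{\rm S}=1/w+O(1)$, relations (7) and (16) give
$$
\zeta+1/\zeta=y+o(1)
$$
uniformly. For $y$ in a compact subset of $(-2,2)$, this forces $v>0$ once $\varepsilon$ is small.

Where $v>0$, the bound $\varepsilon/D_0\le1+o(1)$ gives $|\zeta|\ge1-o(1)$. Hence $\zeta=\zeta_0(y)+o(1)$ uniformly on that set, where $\zeta_0$ is the root of $\zeta_0+1/\zeta_0=y$ with $|\zeta_0|\ge1$ and $\Im\zeta_0\ge0$. On the same set,
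$$
t_{\rm S}=tJ_{\rm S}/J\le(1+o(1))\,t/|\zeta|^2 .
$$
For fixed small $\delta>0$, it follows that
$$
t_{\rm S}\le(1+o(1))\frac{t_{\rm I}}{\zeta_0^2-1}\qquad\text{for }|y|\ge2+\delta. \tag{17}
$$

For bounded $y$ and $v>0$, integrating the kernel over the negative axis gives $t_{\rm I}=(f/\pi)\arg\zeta_0+o(1)$. The argument equals $\arccos(y/2)$ for $|y|\le2$, and it vanishes for $y\ge2$.

For $y\ge3$, relations (16), (17) and (7) give $v\lesssim\varepsilon$. Also $u\gtrsim\sigma$, so $t_{\rm I}\lesssim v/u\lesssim\varepsilon/\sigma$. This range contributes $O(\varepsilon\ln(1/\varepsilon))$ to $\tau_{\rm I}$. As $\int_{-2}^2\arccos(y/2)\,dy=2\pi$, we conclude that
$$
\tau_{\rm I}\{y>-2\pm\delta\}=(2f+O(\delta)+o(1))\sqrt\varepsilon .
$$

For the signal, (17) and dominated convergence give
$$
\limsup_{\varepsilon\to0}\frac{\tau_{\rm S}\{y\le-2-\delta\}}{\sqrt\varepsilon}
\le f\int_{-\infty}^{-2}\frac{dy}{\zeta_0^2-1}
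=f\int_{-\infty}^{-1}\frac{d\zeta_0}{\zeta_0^2}=f .
$$
On the other hand, $\sqrt\varepsilon\,t_{\rm S}\to\Im\zeta_0/\pi>0$ on $(-2,2)$. So $\tau_{\rm S}\{y\le-2+\delta\}$ stays bounded away from zero.

Apply (15) to the half-line $y>-2-\delta$ for an upper bound and to $y>-2+\delta$ for a lower bound. Letting $\delta\to0$ gives $\chi=(2f+o(1))\sqrt\varepsilon$. With (9) and Theorem 1, this proves Theorem 2 except for its last statement.

### B. The Midpoint Rule

Now $\mu_{\rm S}$ has density $2f_1(2\xi)$ on $\xi>0$, and group 1 contributes the mirror image to $\mu_{\rm I}$. A level $-b=\gamma_1/2-\gamma_l$ requires $\gamma_1\le2b$. By (A2), each group $l\ge2$ therefore contributes a density $O(b)$ at $-b$. Thus $\mu$ has a bounded density equal to $2f+O(|\xi|)$ on both sides of zero.

By (7) and (16), $v\lesssim\varepsilon$. Where $v>0$, integration against the kernel gives $t=2f+O(|u|+v\ln(1/v))$. Hence
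$$
v=2\pi f\varepsilon\,(1+O(|u|+\sqrt\varepsilon)).
$$
The kernel $\sinh h/D_\xi$ in (14) is odd in $h$ and is $O(1/|h|)$ for $|h|\le1$. The values of the density at $u\pm h$ differ by $O(|u|+|h|)$. Pairing these points for $\varepsilon<|h|<1$ gives $|\psi|\lesssim1+|u|\ln(1/\varepsilon)$. By (7),
$$
u=\sigma(1+O(\sqrt\varepsilon))+O(\varepsilon).
$$

For $\sigma\le-A\varepsilon$, with $A$ a large constant, we obtain
$$
t_{\rm S}\le\frac v\pi\int_0^\Gamma\frac{2f+O(\xi)}{(\xi+|u|)^2}\,d\xi
\le\frac{4f^2\varepsilon}{|\sigma|}\Big(1+O\Big(\sqrt\varepsilon+\frac\varepsilon{|\sigma|}\Big)\Big)+O\Big(\varepsilon\ln\Big(2+\frac1{|\sigma|}\Big)\Big).
$$
The range $|\sigma|\le A\varepsilon$ contributes $O(\varepsilon)$ by (16). Therefore
$$
\tau_{\rm S}\{\sigma\le0\}\le4f^2\varepsilon\ln(1/\varepsilon)+O(\varepsilon).
$$
The mirrored calculation gives the same bound for $\tau_{\rm I}\{\sigma>0\}$. Now (15) and (9) prove the upper bound in Theorem 3. By (9), loss and leakage differ by $o(\varepsilon\ln(1/\varepsilon))$.

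### C. Rules with Finite Interaction

Where $v>0$, Lemma 1 gives
$$
\min\{t_{\rm S},t_{\rm I}\}\le\frac{2t_{\rm S}t_{\rm I}}t\le3\varepsilon\,\frac{\sin v}\pi J_{\rm S}J_{\rm I}.
$$
Since $(\xi-\xi')^2\le2(D_\xi+D_{\xi'})$, we have
$$
\frac1{D_\xi D_{\xi'}}\le\frac2{(\xi-\xi')^2}\Big(\frac1{D_\xi}+\frac1{D_{\xi'}}\Big).
$$
Integrating with the help of (8) yields $\int\min\{t_{\rm S},t_{\rm I}\}\,d\sigma\le12\varepsilon\mathcal E$.

Approximate $\{t_{\rm S}>t_{\rm I}\}$ in $\tau$-measure by a finite union $\mathcal A$ of intervals, so that $\tau_{\rm S}(\mathcal A^c)+\tau_{\rm I}(\mathcal A)\le13\varepsilon\mathcal E$. Bounded levels imply $\mathcal E\gtrsim1$. Thus (15) and (9) prove the achievability in Theorem 4(2).

### D. The Comb Rule

We measure levels and gaps in units of $\Delta$. A regular user with index $n$ has
$$
\frac1{2(n+1)^2}<\gamma_1\le\frac1{2n^2},
$$
an event of probability $O(n^{-3})$. For large $k$, an irregular user at level $1/k$ has $\gamma_1$ in an interval of length $O(k^{-2})$ and has $\gamma_2\lesssim k^{-1/2}$. For $L=1$, no such user exists. By (A1) and (A2),
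$$
\mu_{\rm S}\{1/k\}\lesssim k^{-5/2},\qquad\mu_{\rm S}[0,r]\lesssim r^{3/2}.
$$

The only interferers with positive levels are the regular users of group 1. For them, $n(n+1)\gamma_1\in(1/3,3/4]$. Their level $1/n-\gamma_1$ thus lies in the middle half of $[1/(n+1),1/n]$. Its distance from $1/k$ is at least $(|k-n|+1)/(8kn)$. The contribution of these users to (5) is at most a constant times
$$
\sum_{n,k}\frac{k^{-5/2}n^{-3}(kn)^2}{(|k-n|+1)^2}
=\sum_n\frac1n\sum_k\frac{k^{-1/2}}{(|k-n|+1)^2}\lesssim\sum_nn^{-3/2}<\infty .
$$

By (4), every other interferer has level at most $-\gamma_1/2$. Hence $\mu_{\rm I}[-r,0]\lesssim r$. The pairs with $\xi'\le0$ and $\xi-\xi'\le r$ have mass $O(r^{5/2})$, so their contribution to (5) is finite as well. This proves Theorem 4(3). ∎

## Appendix C: Lower Bounds

Let $Q$ be any blind projection and $N=I-Q$. Write $\mathsf E'$ for expectation given all gaps, and put $n_k=\mathsf E'[h_k^\dagger Nh_k]$.

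**Lemma 2.** *For $i\ne k$,*
$$
(p_i-p_k)^2\,\mathsf E'|h_k^\dagger Nh_i|^2\ge\frac{(p_in_i-p_kn_k)^2}R+\frac{p_ip_k(n_i-n_k)^2}C. \tag{18}
$$

*Proof.* Put $b_k=\sqrt{p_k}\,h_k$. For $z\in\mathbb C$, the substitution
$$
b_i\mapsto b_i+zb_k,\qquad x_k\mapsto x_k-\bar zx_i
$$
has unit Jacobian and leaves $Y$, hence $N$, unchanged. Apply it to the Gaussian integral $\mathsf E'[b_k^\dagger Nb_i]$ and take $\partial/\partial z$ at zero. No derivative of $N$ occurs, and we obtain
$$
\mathsf E'[b_k^\dagger Nb_k]=\mathsf E'\Big[b_k^\dagger Nb_i\Big(\frac R{p_i}b_i^\dagger b_k-Cx_i^\dagger x_k\Big)\Big].
$$
Let $A=R\,\mathsf E'[(h_k^\dagger Nh_i)(h_i^\dagger h_k)]$ and $B=C\,\mathsf E'[(h_k^\dagger Nh_i)(x_i^\dagger x_k)]$. The identity above, and the conjugate of the one with $i$ and $k$ exchanged, read
$$
p_kn_k=p_kA-\sqrt{p_ip_k}\,B,\qquad p_in_i=p_iA-\sqrt{p_ip_k}\,B.
$$
Hence $(p_i-p_k)A=p_in_i-p_kn_k$ and $(p_i-p_k)B=\sqrt{p_ip_k}\,(n_i-n_k)$.

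The variables $\sqrt R\,h_i^\dagger h_k$ and $\sqrt C\,x_i^\dagger x_k$ are orthonormal in $L^2$. Bessel's inequality gives $\mathsf E'|h_k^\dagger Nh_i|^2\ge|A|^2/R+|B|^2/C$, which proves (18). ∎

We need two further estimates. First, $\sum_k|h_k^\dagger Nh_i|^2\le\|H\|^2\|Nh_i\|^2$, so
$$
\frac1T\sum_{i\le T<k}\mathsf E|h_k^\dagger Nh_i|^2\le(1+O(\sqrt\varepsilon))\,\ell+o_T(1). \tag{19}
$$
Second, if $Q$ has rank $T$, then
$$
\bar\ell\le2L\alpha+3\ell+o_T(1). \tag{20}
$$
To see this, let $\Pi$ project onto the range of $H_{\rm S}=[h_1,\dots,h_T]$. For $k>T$, we have $\|Qh_k\|^2\le2\|\Pi h_k\|^2+2\|Q(I-\Pi)h_k\|^2$ and $\mathsf E\|\Pi h_k\|^2=\alpha$. Since $Q$ and $\Pi$ have equal rank,
$$
\sum_k\|Q(I-\Pi)h_k\|^2\le\|H\|^2\operatorname{tr}Q(I-\Pi)=\|H\|^2\operatorname{tr}N\Pi .
$$
Finally, $\operatorname{tr}N\Pi$ is at most $T$ and at most $\sum_{i\le T}\|Nh_i\|^2/\lambda_{\min}(H_{\rm S}^\dagger H_{\rm S})$. The limits of the extreme singular values now give (20).

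Given $\delta>0$, call an in-cell user *bad* if $n_i>\delta$, and an interferer *bad* if $n_k<1-\delta$. All other users are *good*. By Markov's inequality, the expected number of bad users is at most $T(\ell+\bar\ell)/\delta$.

### A. General Rules

Take $\delta=1/3$. For a good in-cell user and a good interferer, the second term of (18) gives
$$
\mathsf E'|h_k^\dagger Nh_i|^2\gtrsim\frac{\varepsilon}{T(\xi_i-\xi_k)^2}.
$$
Let $\mathcal E_M$ denote (5) with the integrand truncated at $M$. Each bad user belongs to at most $LT$ pairs. Thus (19) yields
$$
\varepsilon\mathcal E_M\lesssim\ell+\varepsilon M(\ell+\bar\ell)+o_T(1). \tag{21}
$$
We apply (21) three times.

- For the constant rule, take $M=1/\varepsilon$. Then $\varepsilon\mathcal E_M\ge\Pr(\gamma_1\le\sqrt\varepsilon)\gtrsim\sqrt\varepsilon$. This proves the last statement of Theorem 2.
- For any rule, take $M=1$. Bounded levels give $\mathcal E_1\gtrsim1$. With (20), this proves Theorem 4(1).
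- Suppose that a fixed rule has $\ell^*\le c\varepsilon$ for all small $\varepsilon$. Letting $\varepsilon\to0$ in (20) and (21) gives $\mathcal E_M\lesssim c$ for every $M$. Hence $\mathcal E<\infty$, which completes Theorem 4(2).

### B. Ordered Rules

Let $Q$ have rank $T$, put $\eta=\varepsilon\ln(1/\varepsilon)$, and fix a small $\delta$. We may assume $\ell\le5f^2\eta$, since otherwise there is nothing to prove. By (20), $\ell+\bar\ell\lesssim\eta$ for large $T$.

For two gap vectors with $\gamma_1,\gamma_1'\in[\eta,\delta]$, define
$$
q(\gamma,\gamma')=\min\Big\{\frac1{(a(\gamma)-a(\gamma')+\gamma_1')^2},\ \frac8{(\gamma_1+\gamma_1')^2}\Big\},
$$
and put $q=0$ otherwise. Consider a good in-cell user $i$ with gaps $\gamma$ and a good user $k$ of group 1 with gaps $\gamma'$. If $q>0$, both levels lie in $[-\delta,\delta]$. Using both terms of (18), we get
$$
\mathsf E'|h_k^\dagger Nh_i|^2\ge(1-O(\delta))\,\frac\varepsilon T\,q(\gamma,\gamma'). \tag{22}
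$$

Because the rule is ordered, the numbers $a(\gamma)-a(\gamma')+\gamma_1'$ and $a(\gamma')-a(\gamma)+\gamma_1$ are nonnegative. Their sum is $\gamma_1+\gamma_1'$. Convexity of $x^{-2}$ gives
$$
q(\gamma,\gamma')+q(\gamma',\gamma)\ge\frac8{(\gamma_1+\gamma_1')^2},
$$
which also holds when either minimum is attained by its second entry. Since $\gamma$ and $\gamma'$ are i.i.d.,
$$
\mathsf Eq\ge4\int_\eta^\delta\!\!\int_\eta^\delta\frac{f_1(g)f_1(g')}{(g+g')^2}\,dg\,dg'
\ge4f^2(1-O(\delta))\ln\frac\delta{4\eta}.
$$

It remains to remove the pairs that contain a bad user. For any user, the average of $q$ over its $T$ partners is at most their empirical mean of $8\gamma_1^{-2}\mathbf 1\{\gamma_1\ge\eta\}$. This mean converges in $L^1$ to a limit that is $O(1/\eta)$. The bad pairs therefore contribute at most
$$
O\Big(\frac{\ell+\bar\ell}{\delta\eta}\Big)+o_T(1)=O(1/\delta)
$$
to the expectation of $T^{-2}\sum q$. Combining (19) and (22) gives
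$$
\ell+o_T(1)\ge(1-O(\delta+\sqrt\varepsilon))\,\varepsilon\Big(4f^2\ln\frac\delta{4\eta}-O(1/\delta)\Big).
$$
The constants do not depend on the rule or on $Q$. Letting $T\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$ completes the proof of Theorem 3. ∎

## Appendix D: Optimality at Finite Size

**Lemma 3.** *Let $b,c,d\in\mathbb R^n$ be nonincreasing. Let the unitary matrix $\Omega$ have a density proportional to $\exp(\sum_{k,m}b_k|\Omega_{km}|^2d_m)$ with respect to Haar measure. Then $\mathsf E[\Omega^\dagger\operatorname{diag}(c)\Omega]$ is diagonal with nonincreasing entries.*

*Proof.* The law of $\Omega$ is invariant under changes of column phases, so the expectation is diagonal. By continuity, we may assume that $b$ has distinct entries.

Start a standard Hermitian Brownian motion at $\operatorname{diag}(b)$. We use [14, Theorems 2.3 and 3.1], with one particle and rescaled time, in the following form. The eigenvalues $\lambda_1>\dots>\lambda_n$ never collide. Given their paths, the conditional means $\phi_m$ of $u_m^\dagger\operatorname{diag}(c)u_m$, where $u_m$ are the eigenvectors, satisfy
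$$
\dot\phi_m=\sum_{l\ne m}r_{lm}(\phi_l-\phi_m),\qquad r_{lm}=(\lambda_l-\lambda_m)^{-2},\qquad\phi_m(0)=c_m .
$$
The differences $\delta_m=\phi_m-\phi_{m+1}$ solve a linear system. For $k\ne m$, the coefficient of $\delta_k$ in $\dot\delta_m$ is
$$
\sum_{l\le k}(r_{lm}-r_{l,m+1})\quad\text{if }k<m,\qquad
\sum_{l>k}(r_{l,m+1}-r_{lm})\quad\text{if }k>m .
$$
Both sums are nonnegative because the eigenvalues are ordered. A linear system with continuous coefficients and nonnegative off-diagonal entries preserves nonnegativity. Hence $\phi_1\ge\dots\ge\phi_n$ at time one.

Conditioned on the eigenvalues at time one being $d$, the eigenvector matrix has the law of $\Omega$, up to column phases. These eigenvalues have a positive density on the strictly decreasing vectors. The claim follows for almost every $d$, and by continuity for every $d$. ∎

*Proof of Theorem 1.* Order the interferers by decreasing power. Write the singular value decomposition
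$$
F=[\sqrt{p_1}h_1,\dots,\sqrt{p_K}h_K]=U\Lambda^{1/2}V^\dagger ,
$$
with $\Lambda$ decreasing and with uniformly random phases of the singular vector pairs. The matrix $U$ is uniformly distributed and independent of $(\Lambda,V)$. Given $\Lambda$, the density of $V$ is proportional to $\exp(-R\sum p_k^{-1}|V_{km}|^2\Lambda_m)$.

Take $c_k=\mathbf 1\{k\le T\}$. By Lemma 3, $\mathsf E[V^\dagger\operatorname{diag}(c)V\mid\Lambda]$ is diagonal with nonincreasing entries $\phi_m\ge0$.

Given $F$, the columns of $Y$ are independent Gaussians with covariance $(U\Lambda U^\dagger+w_0I)/C$, where $w_0=W/(PR)$. This covariance does not involve $V$. Since $H_{\rm S}H_{\rm S}^\dagger=F\operatorname{diag}(c)F^\dagger$, we obtain
$$
\mathsf E[H_{\rm S}H_{\rm S}^\dagger\mid U,\Lambda,Y]=U\operatorname{diag}(\Lambda_m\phi_m)U^\dagger .
$$

Complete $U$ to an $R\times R$ Haar matrix, and pad $\Lambda_m$ and $\Lambda_m\phi_m$ with zeros. Both sequences are nonincreasing. Write $YY^\dagger=S\operatorname{diag}(\lambda)S^\dagger$ with $\lambda$ nonincreasing. Given $(Y,\Lambda)$, the matrix $\Omega=U^\dagger S$ has a density proportional to
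$$
\exp\Big(-C\sum_{k,m}\frac{|\Omega_{km}|^2\lambda_m}{\Lambda_k+w_0}\Big).
$$
Apply Lemma 3 again and average over $\Lambda$. This shows that $S^\dagger\,\mathsf E[H_{\rm S}H_{\rm S}^\dagger\mid Y]\,S$ is diagonal with nonincreasing entries.

Among projectors of rank $T$, the quantity $\operatorname{tr}(Q\,\mathsf E[H_{\rm S}H_{\rm S}^\dagger\mid Y])$ is therefore largest for the projector onto the first $T$ columns of $S$. This is the SVD projection. ∎
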